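# Switching Complexity of Optimal Controls for Mobile Relay Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the optimal control can switch when a chain of $N$ mobile relays balances transmission energy against fuel, a problem studied numerically by Hale, Wardi, Jaleel and Egerstedt. The relays move on a line under a common speed limit, the final state is free, and the link cost is strictly convex and continuously differentiable. The optimal control is shown to be piecewise constant, despite its singular arcs. In the worst case over link weights, fuel weights, initial states and horizons, it switches $\frac32N^2+O(N)$ times. The order remains quadratic with equal weights, whereas weighted networks of degree four can require exponentially many switchings. For chains with equal quadratic links, the bound yields an algorithm that approximates the optimal control in $L^1$ with $\mathrm{poly}(N)\log(1/\varepsilon)$ operations on real numbers.

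## 1. Introduction

Let $N$ mobile agents relay a signal along a line between two stations, fixed at $x_0=0$ and $x_{N+1}=d$. The agents' positions satisfy

$$\dot x_i=u_i,\qquad |u_i|\le 1,\qquad i=1,\dots,N, \tag{1}$$

with measurable controls $u_i$. The initial state and the final time $t_f$ are given, and the final state is free. The problem is to minimize

$$J=\int_0^{t_f}\Big(E(x)+\sum_{i=1}^N C_i|u_i|\Big)dt, \tag{2}$$

where the sum represents fuel and the transmission power is

$$E(x)=\sum_{j=1}^{N+1}r_j\,\phi(g_j),\qquad g_j:=\frac{x_j-x_{j-1}}{r_j}. \tag{3}$$

All chains in this paper satisfy the following assumption.

**Assumption 1.1.** *The function $\phi:\mathbb R\to\mathbb R$ is strictly convex and continuously differentiable, $r_j>0$ for every $j$, and $C_i\ge0$ for every $i$.*

We call the chain *uniform* if $r_j=1$ and $C_i=C>0$ for all $i,j$. After a rescaling of time, the uniform chain with $\phi(z)=z^2$ is the problem of Jaleel, Wardi and Egerstedt [2], which Hale et al. [1, Section 4.3] use to test their Hamiltonian-based algorithm. Their requirement that the agents remain in $[0,d]$ then holds automatically if it holds initially, since clipping a trajectory to that interval does not increase $J$.

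The algorithm of [1] averages pointwise minimizers of the Hamiltonian, whose components are $0$ or $\pm1$. Its convergence theory concerns relaxed controls and does not describe the limit. We ask what that limit looks like: can the optimal relays chatter, and if not, how many times can they be forced to change velocity?

The difficulty is that the optimal control has singular arcs. Moreover, whenever one agent stops or starts, it changes the velocities of other agents, which may then stop or start in turn. We prove the following results.

- Every optimal control is piecewise constant, with at most $\frac32N^2+9N$ switching times (Proposition 3.1). The bound is independent of $t_f$ and of all other data.
- The constant $\frac32$ is sharp. For every $\phi$, some chains have at least $\frac32N^2-12N$ switching times, and some uniform chains have at least $(N-1)(N-2)$ (Proposition 3.5).
- The chain topology is essential. With weighted quadratic links, unequal fuel weights and at most four links per agent, the number of switchings can be exponential in $N$ (Proposition 3.6).
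- For $\phi(z)=z^2$, $r_j=1$ and $C_i>0$, each agent's optimal control can be computed to $L^1$ accuracy $\varepsilon t_f$ with $\mathrm{poly}(N)\log(1/\varepsilon)$ arithmetic operations, comparisons and square roots (Proposition 4.2).

Joint optimization of motion and communication has been studied in richer models, largely by numerical methods [3, 4]. To our knowledge, no bound on the number of switchings was known for (1)–(3). The classical bounds for linear time-optimal control [5] and minimum-fuel control [6] concern problems without singular arcs. Fuller's example [7] shows that a convex problem with a singular arc can have infinitely many switchings.

The algorithm of [1] is a conditional gradient method, and the general guarantee for such methods on convex problems is an $O(1/k)$ error in cost [8, 9]. The faster rates in [9] require a growth condition which makes the minimizer of the linearized problem unique, and this fails on a singular arc.

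The closest counting results come from total-variation regularization. In the one-dimensional discrete total-variation flow, groups of nodes only merge [10]; this corresponds to the fuel-free case of our problem. Regularization paths can have quadratically many pieces for the weighted fused lasso [11] and exponentially many for the lasso [12]. Those paths solve a separate static problem at each parameter value, whereas the fuel term in (2) couples all times.

Section 2 recalls the optimality conditions, and Section 3 proves the switching bounds. Section 4 presents the algorithm, Section 5 solves the six-agent example of [1], and Section 6 concludes.

**Notation:** Controls that agree almost everywhere (a.e.) are identified. An *arc* is a maximal open interval on which the vector $u$ is constant, and a *switching time* separates two arcs. Zeros are ignored when counting sign changes. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over $[0,t_f]$.

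## 2. Review of Standard Results

In this section $E$ is any strictly convex $C^1$ function. Put $F:=-\nabla E$, and define the negative of the costate by

$$q_i(t)=\int_t^{t_f}F_i(x(s))\,ds. \tag{4}$$

The Hamiltonian is minimized when each $u_i$ minimizes $C_i|v|-q_iv$ over $|v|\le1$, that is, when

$$\begin{aligned}&u_i=1\ \text{ if } q_i>C_i, &\qquad& u_i\le0\ \text{ if } q_i<C_i,\\ &u_i=-1\ \text{ if } q_i<-C_i, && u_i\ge0\ \text{ if } q_i>-C_i.\end{aligned} \tag{5}$$

**Proposition 2.1.** *There is a unique optimal control. A control is optimal if and only if (5) holds a.e. for every $i$. The optimal $x$ and $q$ depend continuously, in the uniform norm, on $(C_1,\dots,C_N)\in[0,\infty)^N$.*

The characterization is the Maximum Principle [5], which is sufficient here by convexity. The other statements follow from the Arzelà–Ascoli theorem, lower semicontinuity of $J$, and strict convexity of $E$.

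Relation (5) is monotone: if $(q_i,u_i)$ and $(\hat q_i,\hat u_i)$ both satisfy it, then

$$(q_i-\hat q_i)(u_i-\hat u_i)\ge0. \tag{6}$$

We also use the fact that the derivative of a Lipschitz function vanishes a.e. on its zero set.

## 3. Switchings of the Optimal Control

### 3.1. Upper Bound for Chains

**Proposition 3.1.** *Under Assumption 1.1, the optimal control for (1)–(3) is piecewise constant and has at most $\frac32N^2+9N$ switching times. Its values lie in a finite set that depends only on $r_1,\dots,r_{N+1}$.*

The proof rests on three lemmas. Define $D_i:=g_{i+1}-g_i$. Then $F_i=\phi'(g_{i+1})-\phi'(g_i)$ has the sign of $D_i$ and, with $u_0=u_{N+1}=0$,

$$\dot D_i=\frac{u_{i+1}-u_i}{r_{i+1}}-\frac{u_i-u_{i-1}}{r_i}. \tag{7}$$

**Lemma 3.2.** *For each agent $i$ there are a release time $\tau_i\in[0,t_f]$ and a direction $s_i\in\{-1,1\}$ such that $s_iq_i>C_i$ on $[0,\tau_i)$ and $|q_i|\le C_i$ on $[\tau_i,t_f]$.*

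*Proof.* Suppose that a component of $\{q_i>C_i\}$ does not contain $0$. Since $q_i(t_f)=0$, we have $q_i=C_i$ at both of its ends. Hence $\dot q_i=-F_i$ is positive at some time in the component and negative at a later one, so $D_i$ passes from negative to positive. But $u_i=1$ there, and (7) gives $\dot D_i\le0$, a contradiction. The set $\{q_i<-C_i\}$ is treated symmetrically. $\square$

Agent $i$ is a *leader* for $t<\tau_i$ and is *released* for $t>\tau_i$. The stations are permanent leaders with direction $0$. At a time $t\in(\tau_i,t_f)$, the agent is *parked* if $|q_i(t)|<C_i$ and *balanced* otherwise. At a balanced time $q_i$ has a local extremum, so $D_i=0$. Thus $\dot D_i=0$ at almost every balanced time.

Put $\rho_0:=0$ and $\rho_j:=r_1+\dots+r_j$. Equations (5) and (7) give the following rule.

**Interpolation rule.** *At almost every time, leaders have $u_j=s_j$ and parked agents have $u_j=0$. The remaining velocities are obtained from these by piecewise-affine interpolation in the coordinate $\rho_j$.*

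It therefore suffices to count the *stops*, by which we mean the maximal intervals on which an agent is parked. A stop $(t_1,t_2)$ of agent $i$ is *inner* if $\tau_i<t_1$ and $t_2<t_f$. Stops have two properties.

- **(S1)** In an inner stop, $\dot D_i$ takes each sign on a set of positive measure. Indeed, $D_i$ vanishes at both ends, and it does not vanish identically because $q_i$ is not constant on $[t_1,t_2]$.
- **(S2)** If $t_1=\tau_i>0$ and $t_2<t_f$, then $s_i\dot D_i<0$ on a set of positive measure in the stop. Indeed, $s_iq_i$ drops below $C_i$, so $s_iD_i>0$ somewhere, while $D_i(t_2)=0$.

For a released agent $i$, let $a=a(t)<i<b=b(t)$ be its nearest leaders. Its left side is *open* if no agent strictly between $a$ and $i$ is parked, and *blocked* otherwise. The right side is treated likewise. Define

$$f_i(t):=\frac{s_a}{\rho_i-\rho_a}\,\mathbf 1_{\{\text{left open}\}}+\frac{s_b}{\rho_b-\rho_i}\,\mathbf 1_{\{\text{right open}\}}. \tag{8}$$

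By the interpolation rule, $\dot D_i=f_i$ a.e. while $i$ is parked. By (S1), the number of inner stops of $i$ is at most the number of sign changes of $f_i$.

An *event* for agent $i$ is a time in $(\tau_i,t_f)$ at which $(a,b)$ changes. It is *simple*, with weight $1$, if $b-a$ increases by one; otherwise it has weight $2$. A simple event *flips* a side if it changes the direction of the leader on that side.

The events divide $(\tau_i,t_f)$ into open intervals called *epochs*, and below we consider only times inside epochs. In each epoch, the *near* side is the one whose leader is closer to $i$ in the coordinate $\rho$, with ties resolved arbitrarily. The other side is *far*.

**Lemma 3.3.** *Suppose that one side of agent $i$ is open at $t_1$ and $t_3$, and blocked at some time between them. Suppose that its leader is not a station, and that all events in $(t_1,t_3)$ are simple and do not flip this side. Then at some time in $(t_1,t_3)$ the other side is both near and open.*

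*Proof.* Let the side be the left one, let $s$ be its leader's direction, and put $a':=a(t_3)$. By hypothesis, at each time $t\in[t_1,t_3]$ the agents $a',\dots,a(t)$ are all leaders with direction $s$. Hence no agent strictly between $a'$ and $i$ is parked at $t_1$ or at $t_3$.

Among these agents, let $j$ be the smallest one that is parked at some intermediate time. The corresponding stop lies in $(t_1,t_3)$. It is either inner, or it begins at $\tau_j$ with $s_j=s$. By (S1) or (S2), $sf_j(t)<0$ at some time $t$ of this stop.

At that time $a(t)<j<i$, so $j$ has the same leaders as $i$. Its left side is open, by the minimality of $j$. By (8), the right side of $j$ must then be open, and $\rho_b-\rho_j<\rho_j-\rho_a$. Both properties pass from $j$ to $i$. $\square$

**Lemma 3.4.** *If $W_i$ is the total weight of the events for agent $i$, then $f_i$ has at most $\frac32W_i+2$ sign changes.*

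*Proof.* Call an epoch *active* if neither leader is a station and the near side is open at some time. Let $A$ be the set of all such times. By Lemma 3.3, $A$ meets each active epoch in an interval, possibly a single point.

If neither leader in epoch $k$ is a station, let $\nu_k$ and $\mu_k$ be the directions of the near and far leaders. Put $\chi_k=1$ if they agree and $\chi_k=0$ otherwise. If one leader is a station, let $\mu_k$ be the direction of the other.

Give a time $t$ in epoch $k$ the *label* $\nu_k$ if $t\in A$, and the label $\mu_k$ if $t\notin A$ and $f_i(t)\ne0$. By (8), the label equals the sign of $f_i$ whenever $f_i\neq0$. It is therefore enough to count the sign changes of the labels.

Choose one time of $A$ in each active epoch, and consider two consecutive choices, in epochs $k$ and $k+e$. Neither leader is a station between them, since stations are permanent leaders. The labels between the two choices occur in the order

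$$\nu_k,\ \mu_k,\ \mu_{k+1},\ \dots,\ \mu_{k+e},\ \nu_{k+e}, \tag{9}$$

where some of the $\mu$-labels may be missing. Let $v$ be their number of sign changes, and let $w\ge e$ be the weight of the $e$ intervening events. We claim that

$$v\le\tfrac32w+\tfrac12(\chi_k-\chi_{k+e}). \tag{10}$$

It is immediate from (9) that

$$v\le e+2-\chi_k-\chi_{k+e}. \tag{11}$$

This implies (10) if $\chi_k=1$, or $w\ge e+1$, or $e+\chi_{k+e}\ge4$. We may thus assume that all $e$ events are simple, $\chi_k=0$, and $e+\chi_{k+e}\le3$. By symmetry, let the left side be near in epoch $k$, with $\nu_k=1$ and $\mu_k=-1$.

Say that a $\nu$-label is *supplied* by the near side, and a $\mu$-label by the far side. The supplying side is open, and for a $\mu$-label the other side is blocked. The labels that occur obey the following rule.

**(∗)** *If two labels are supplied by one side, and a label between them is supplied by the other, then the first side is flipped between those two labels.*

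Otherwise Lemma 3.3 would give an intermediate time of $A$ at which the other side is near. But an intermediate time of $A$ can lie only in epoch $k$, when the first label is $\nu_k$, or in epoch $k+e$, when the last label is $\nu_{k+e}$. In either case the near side is the first side. This proves (∗).

*Case $e=1$.* It suffices to show that $v\le1$, so suppose that $v\ge2$. If the event is not a flip, the left side supplies only $+1$ and the right side only $-1$, contrary to (∗). If it is a flip, then $\mu_{k+1}=\nu_{k+1}$, so $\mu_k$ occurs and $\nu_{k+1}=1$. The flip was therefore on the right, and the left side is still near. Now $\nu_k,\mu_k,\nu_{k+1}$ contradict (∗).

*Case $e=2$ or $3$.* It suffices to exclude equality in (11). If equality holds, then $\mu_k$ and $\mu_{k+1}$ occur, $\mu_{k+1}=1$, and $\mu_{k+2}=-1$. By (∗), $\mu_{k+1}$ is supplied by the right side. So the first event flips the right side, and both leaders have direction $+1$ in epoch $k+1$.

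The second event must then be a flip, and $\chi_{k+2}=0$. Since $e+\chi_{k+e}\le3$, it follows that $\chi_{k+e}=0$. Hence all labels in (9) occur and alternate, and the third event, if there is one, is not a flip.

The label following $\mu_{k+2}$ is $+1$, so it is supplied by the side that the second event did not flip. If this is the left side, that label contradicts (∗) together with $\nu_k$ and $\mu_k$. If it is the right side, it contradicts (∗) together with $\mu_{k+1}$ and $\mu_{k+2}$. This proves (10).

Finally, suppose that the first chosen time lies in epoch $k$ and is preceded by $e_0$ events. Then at most $e_0+1-\chi_k$ sign changes precede it. If $e_1$ events follow the last chosen time, at most $e_1+1$ sign changes follow it. Adding these bounds to the telescoping sum of (10) gives $\frac32W_i+2$. If no epoch is active, there is at most one sign change per event. $\square$

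*Proof of Proposition 3.1.* By Lemma 3.4, agent $i$ has at most $\frac32W_i+2$ inner stops. Apart from their endpoints, its status can change only at $\tau_i$, at the end of a stop beginning at $\tau_i$, and at the beginning of a stop ending at $t_f$. This gives at most $3W_i+7$ times in all. By the interpolation rule, $u$ is constant between status changes, and its values lie in a finite set determined by the $r_j$.

It remains to bound $\sum_iW_i$. Call the set of agents between two consecutive leaders a *group*. Groups only grow and merge, so each pair of agents comes to share a group at most once.

Suppose that a group is formed at a positive time from $m\ge1$ newly released agents and from old nonempty groups having $p$ members in total. Only those $p$ members experience an event.

- If $m\ge2$, their events have total weight $2p$, and at least $2p$ new pairs are created.
- If $m=1$ and there is one old group, the weight is $p$, and $p$ new pairs are created.
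- If $m=1$ and there are two old groups, of sizes $p_1,p_2$, the weight is $2p$, and $p+p_1p_2\ge2p-1$ new pairs are created.

There are at most $N$ such formations, so $\sum_iW_i\le\binom N2+N$. The number of switching times is therefore at most $\frac32N(N+1)+7N\le\frac32N^2+9N$. $\square$

Two remarks follow.

1). If all $C_i=0$, no agent is ever parked, and there are at most $N$ switching times. The quadratic growth below is thus caused by the fuel term, and it occurs for arbitrarily small fuel weights.

2). In a uniform chain, every optimal velocity is a fraction with denominator at most $N$, whatever the function $\phi$.

### 3.2. Lower Bounds for Chains

**Proposition 3.5.** *Fix $N\ge3$ and a function $\phi$ satisfying Assumption 1.1.*

*(i) For some uniform chain, initial state and final time, the optimal control has at least $(N-1)(N-2)$ switching times.*

*(ii) For some chain with positive fuel weights, initial state and final time, it has at least $\frac32N^2-12N$ switching times.*

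*Proof.* Both examples are perturbations of fuel-free problems, constructed as follows. Prescribe release times and directions so that consecutive leaders always have different directions. Define $\bar u$ by the interpolation rule with no agent parked. Obtain $\bar x$, and hence the initial state, by integrating backwards from a final state in which all $g_j$ are equal. Taking $d$ large keeps the agents ordered in $[0,d]$.

Along $\bar x$ we have $D_i=0$ after the release of $i$. Before it, (7) gives $s_i\dot D_i<0$, so $s_iD_i>0$ and $s_iq_i>0$. Thus $\bar u$ is optimal when all $C_i=0$. Released agents have $|\bar u_i|<1$.

By Proposition 2.1, for all sufficiently small fuel weights the release times differ from the prescribed ones by less than $\frac14$, and agents with a positive prescribed release time keep their directions. Indeed, convergence of $q$ prevents an early release, and convergence of $x$ prevents a late one. Convergence of $x$ also shows that sign changes of a velocity within an open time interval persist under small changes of the weights.

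Suppose that $C_i>0$ and that agent $i$, after its release, moves in opposite directions on two arcs. Then $q_i$ passes between $C_i$ and $-C_i$, so there is an inner stop between those arcs. By (S1), the stop contains two arcs on which $\dot D_i\ne0$. Thus every reversal yields two arcs, which we call *turning arcs* of $i$.

*(i)* Take $r_j=1$, $t_f=N$, release times $i$, and directions $(-1)^i$. On $(k-1,k)$ we have $\bar u_i=(-1)^ki/k$ for $i<k$. For small $C>0$ and $i<N$, agent $i$ therefore has at least $2(N-1-i)$ turning arcs after time $i+\frac12$.

On such an arc, agents $1,\dots,i$ are released and $i$ is parked. Hence $u_1=\dots=u_i=0$, and $i$ is the smallest index with $\dot D_i\neq0$. These arcs are consequently distinct for different agents, and there are at least $(N-1)(N-2)$ of them. The final arc, on which all agents are parked, is an additional one. This proves (i).

*(ii)* The claim is trivial for $N\le8$, so let $N>8$. Put $n=\lfloor N/2\rfloor$, $t_f=n$ and $r_j=2^j$. With these weights the left side of every released agent is strictly nearer. For $k=1,\dots,n$, release the agents

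$$a_k=n+1-k,\qquad b_k=N-n+k$$

at time $k$, and give them directions $(-1)^k$ and $-(-1)^k$, respectively. If $N$ is odd, release the middle agent at time $0$.

We keep all fuel weights small enough for the preceding estimates on release times to hold. We also keep them small enough that, for $k<n$, agent $a_k$ moves against its initial direction on some subinterval of $(k+\frac14,k+\frac12)$, as it does under $\bar u$.

*Step 1: a triple reversal.* Fix $k<n$, write $a=a_k$ and $b=b_k$, and suppose that $C_j=0$ for $a<j\le b$. We show that there are arbitrarily small values $C_a>0$ for which every agent strictly between $a$ and $b$ reverses three times in $(k-\frac14,k+\frac14)$.

By symmetry take $s_a=s_{b+1}=1$ and $s_{a-1}=s_b=-1$. Put $c=1/(\rho_b-\rho_a)$, $c_-=1/r_a$ and $c_+=1/r_{b+1}$. For small $\theta>0$, define a trajectory $\hat x$ that follows $\bar x$ until time $k-\theta$. At that time (7) gives

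$$D_a=2(c_-+c)\theta,\qquad D_b=-2(c_++c)\theta.$$

Continue $\hat x$ by the interpolation rule through three phases.

1. Park $a$, and keep $b$ as a leader. Then $\dot D_a=-(c_-+c)$ and $\dot D_b=2c_++c$. So $D_b$ reaches zero in time less than $2\theta$, while $D_a$ is still positive.
2. Release $b$ as a balanced agent. Then $\dot D_a=-c_-+1/(\rho_{b+1}-\rho_a)<0$, so $D_a$ reaches zero in time $O(\theta)$.
3. From then on, let $a$ be balanced as well. Its velocity is negative.

The agents strictly between $a$ and $b$ have positive velocity before these phases, and negative, positive and negative velocity during them. Set $C_a=\frac12\int F_a(\hat x)\,dt$, the integral being over the first two phases. This is positive and tends to zero with $\theta$.

We verify that the optimal trajectory $x$ performs this maneuver. Choose $t^*\in(k+\frac14,k+\frac12)$ in an arc with $u_a<0$. Then $q_a(t^*)=-C_a$, and $q_j(t^*)=0$ for $a<j\le b$. The agents outside $[a,b]$ are still leaders, so they follow $\hat x$ on $[0,t^*]$. Define

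$$\hat q_j(t)=q_j(t^*)+\int_t^{t^*}F_j(\hat x)\,ds,\qquad a\le j\le b.$$

Each pair $(\hat q_j,\hat u_j)$ satisfies (5). For $j>a$, this is because $s_jD_j>0$ along $\hat x$ before the release of $j$, and $D_j=0$ afterwards. For $j=a$, the function $\hat q_a$ decreases through $C_a$ at time $k-\theta$ and equals $-C_a$ throughout the third phase.

By (6) and integration by parts,

$$0\le\sum_{j=a}^b\int_0^{t^*}(q_j-\hat q_j)(u_j-\hat u_j)\,dt=\int_0^{t^*}\big(F(x)-F(\hat x)\big)^{\!\top}(x-\hat x)\,dt.$$

Strict convexity of $E$ now gives $x=\hat x$ on $[0,t^*]$.

*Step 2: counting.* Make the fuel weights positive one at a time, in the order $a_n,b_n,a_{n-1},b_{n-1},\dots$, ending with the middle agent if there is one. Choose $C_{a_k}$ as in Step 1 for $k<n$. Take each new weight so small that all previously obtained reversals persist.

Just before the weight of $i\in\{a_k,b_k\}$, $k<n$, is made positive, this agent has at least $3(n-1-k)$ reversals after time $k+\frac12$. It also has $\dot D_i=0$ there, since its weight is zero.

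By Proposition 3.1, the controls have a bounded number of arcs and take values in a fixed finite set. As the new weight tends to zero, uniform convergence of the trajectories therefore implies $L^1$ convergence of the controls. For a small weight, each old arc thus contains a time at which the new control has the old value. These times lie in distinct new arcs.

None of these arcs is a turning arc of $i$ after time $k+\frac12$, since $\dot D_i\ne0$ on turning arcs. The number of arcs therefore grows by at least $6(n-1-k)$, and at the remaining steps it does not decrease. The final number of switching times is at least

$$\sum_{k=1}^{n-1}12(n-1-k)=6(n-1)(n-2)\ge\tfrac32N^2-12N.\qquad\square$$

### 3.3. Networks of Bounded Degree

Now replace (3) by $E(x)=\sum w_{ij}(x_i-x_j)^2$, with positive weights $w_{ij}$. The sum runs over the links of a network in which every agent is connected by a path to a station. The next construction triples the number of reversals at each of a sequence of separated scales, in the spirit of the lasso example of Mairal and Yu [12].

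**Proposition 3.6.** *For every $n\ge1$ there is such a problem with $4n+2$ agents, two stations, at most four links per agent, and positive fuel weights, in which the optimal velocity of one agent changes sign at least $(3^n-1)/2$ times.*

*Proof.* Let $t_f=1$. We first define piecewise-affine functions $y_k$ with slopes $\pm3^{-k}$ and $m_k$ corners, starting from $y_0(t)=t$.

Choose $h_k>0$ smaller than a third of the length of every piece of $y_k$. Obtain $v_k$ by replacing $y_k$ with the constant $y_k(t-h_k)$ on $[t-h_k,t+h_k]$ for each corner $t$, and with $y_k(1-h_k)$ on $[1-h_k,1]$. Put $\gamma_k=3^{-k}h_k^2$.

The function $q(t)=2\int_t^1(y_k-v_k)\,ds$ equals $\gamma_k\operatorname{sgn}\dot y_k$ off these intervals and lies in $[-\gamma_k,\gamma_k]$ on them. By the optimality condition (5), $v_k$ minimizes

$$\int_0^1\big((v-y_k)^2+\gamma_k|\dot v|\big)dt$$

subject to $v(0)=0$ and $|\dot v|\le1$.

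Set $y_{k+1}=(2v_k-y_k)/3$. Its slope is $-\dot y_k/3$ on the flattened intervals and $\dot y_k/3$ elsewhere. Hence $m_{k+1}=3m_k+1$, so $m_n=(3^n-1)/2$.

Place the stations at $\pm1$. Take agents $Y_k^\pm$ for $0\le k\le n$ and $V_k^\pm$ for $0\le k<n$, all starting at $0$. Let the integrand of $J$ be the sum of the following terms, each multiplied by its factor.

| Agent | Term | Factor |
|---|---|---|
| $Y_0^\pm$ | $(Y_0^\pm\mp1)^2+\delta\lvert\dot Y_0^\pm\rvert$ | $1$ |
| $V_k^\pm$ | $(V_k^\pm-Y_k^\pm)^2+\gamma_k\lvert\dot V_k^\pm\rvert$ | $\delta^{2k+1}$ |
| $Y_{k+1}^\pm$ | $2(Y_{k+1}^\pm-V_k^\pm)^2+(Y_{k+1}^\pm-Y_k^\mp)^2+\delta\lvert\dot Y_{k+1}^\pm\rvert$ | $\delta^{2k+2}$ |

Every agent has at most four links. Let $\delta\downarrow0$ along a sequence for which the optimal trajectories converge uniformly.

Freeze all agents but one, and divide $J$ by that agent's factor. The part depending on this agent is the integral of its own term, plus a quantity that is uniformly $O(\delta)$. By lower semicontinuity, its limit trajectory minimizes the integral of its own term with $\delta=0$, given the limits of the preceding agents. That minimizer is unique.

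By induction, the limits are $Y_k^\pm=\pm y_k$ and $V_k^\pm=\pm v_k$. For small $\delta$, the increments of $Y_n^+$ over the $m_n+1$ pieces of $y_n$ therefore alternate in sign. $\square$

## 4. Best-response Algorithm

This section concerns chains with $\phi(z)=z^2$, $r_j=1$ and $C_i>0$, which include the problem of [1]. Denote the optimal trajectory and control by $x^\star$ and $u^\star$.

If the neighbors of agent $i$ are frozen and $z=(x_{i-1}+x_{i+1})/2$, its best response is

$$P_i(z):=\operatorname*{argmin}\Big\{\int_0^{t_f}\big(2(y-z)^2+C_i|\dot y|\big)dt:\ y(0)=x_i(0),\ |\dot y|\le1\Big\}. \tag{12}$$

This is total-variation denoising [13] in the time variable, with a speed limit. We apply the classical Jacobi iteration to (12), and simplify each iterate to keep its description short.

Put $S=\frac32N^2+9N$, $\kappa=(N+1)^2$ and $\eta_k=t_f(1-2/\kappa)^k$. Start from the constant trajectory $x^0(t)\equiv x(0)$.

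**Algorithm 4.1.** *Given a piecewise-affine trajectory $x^k$, every agent $i$ performs the following steps.*

*Step 1:* Compute $y=P_i\big((x^k_{i-1}+x^k_{i+1})/2\big)$.

*Step 2:* Set $t_0=0$. Given $t_j<t_f$, let $t_{j+1}$ be the last vertex time of $y$, counting $t_f$ as one, for which $y$ stays within $\eta_k$ of its chord over $[t_j,t_{j+1}]$.

*Step 3:* Let $x_i^{k+1}$ be the piecewise-affine interpolant of $y$ at the times $t_j$.

**Proposition 4.2.** *Let $\phi(z)=z^2$, $r_j=1$ and $C_i>0$. The controls $u_i^k=\dot x_i^k$ are admissible, have $O(N^6)$ pieces, and satisfy*

$$\|u_i^k-u_i^\star\|_1\le S\kappa^2\,t_f\,(1-2/\kappa)^k. \tag{13}$$

*For $\varepsilon\in(0,\frac12)$, accuracy $\varepsilon t_f$ is reached with $\mathrm{poly}(N)\log(1/\varepsilon)$ exact arithmetic operations, comparisons and square roots. The polynomial does not depend on the data.*

The proof uses the following lemma. Its $L^1$ estimate is a one-dimensional form of the contraction argument of Brezis and Strauss [14].

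**Lemma 4.3.** *Let $z,\hat z$ be 1-Lipschitz with $z(0)=\hat z(0)$, and put $y=P_i(z)$ and $\hat y=P_i(\hat z)$. Then*

$$\|y-\hat y\|_\infty\le\|z-\hat z\|_\infty,\qquad\|\dot y-\dot{\hat y}\|_1\le\|\dot z-\dot{\hat z}\|_1. \tag{14}$$

*If $z$ is piecewise affine with $m$ pieces, then $y$ is piecewise affine and can be computed with $\mathrm{poly}(m)$ operations.*

*Proof.* Problem (12) is characterized by (5) with $q(t)=4\int_t^{t_f}(z-y)\,ds$. Put $e=y-\hat y$, $h=z-\hat z$ and $\pi=(q-\hat q)/4$. Then $\dot\pi=e-h$, $\dot\pi(0)=0$ and $\pi(t_f)=0$.

On a component of $\{\pi>0\}$ with endpoints $t_1<t_2$, (6) gives $\dot e\ge0$. Also $\dot\pi(t_1)\ge0\ge\dot\pi(t_2)$. Therefore

$$h(t_1)\le e(t_1)\le e(t_2)\le h(t_2).$$

This gives $|e|\le\|h\|_\infty$ and $\int|\dot e|\le\int|\dot h|$ on the component. The set $\{\pi<0\}$ is symmetric. On $\{\pi=0\}$ we have $e=h$ and $\dot e=\dot h$ a.e. This proves (14).

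The proof of Lemma 3.2 applies to (12), since $|\dot z|\le1$. So $y$ initially follows a ray $y(0)+st$ with $s=\pm1$. Afterwards it either equals $z$ or is parked.

Consider a stop $(t_1,t_2)$ at a level $c$ that is neither $y(0)$ nor a vertex value of $z$. Its left end lies on the ray or on the graph of $z$. Its right end lies on that graph or has $t_2=t_f$. Furthermore,

$$4\int_{t_1}^{t_2}(z-c)\,dt=q(t_1)-q(t_2)\in\{0,\pm C_i,\pm2C_i\}. \tag{15}$$

Fix the types of the two ends and the pieces of $z$ containing $t_1$ and $t_2$. Then $t_1,t_2$ are affine in $c$, and the integral in (15) is a polynomial in $c$ of degree at most two.

Its derivative at the true level is $-(t_2-t_1)$, with the additional term $-s(z(t_1)-c)$ if the left end is on the ray. That term is nonpositive, because $s\dot q\le0$ at the release time. The polynomial is therefore nonconstant. Solving these equations, and adding $y(0)$ and the vertex values of $z$, gives $O(m^2)$ candidate levels.

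The graph of $y$ is thus a path, increasing in time, in the arrangement formed by the graph of $z$, the two rays, and the horizontal lines at these levels. Every such path from $(0,y(0))$ to $t=t_f$ is admissible, and its cost is the sum of explicit costs of its segments. A shortest-path computation in this acyclic graph yields $y$. $\square$

*Proof of Proposition 4.2.* Interpolation preserves the speed limit, so the iterates are admissible. Optimality gives $x_i^\star=P_i((x^\star_{i-1}+x^\star_{i+1})/2)$.

Let $\alpha_i^k=\|x_i^k-x_i^\star\|_\infty$ and $\beta_i^k=\|u_i^k-u_i^\star\|_1$. Both vanish at the stations and are at most $t_f$ for $k=0$. By (14),

$$\alpha_i^{k+1}\le\tfrac12(\alpha_{i-1}^k+\alpha_{i+1}^k)+\eta_k.$$

The numbers $\omega_i=i(N+1-i)\le\kappa/4$ satisfy $\frac12(\omega_{i-1}+\omega_{i+1})=\omega_i-1$ and $(2\omega_i-1)\eta_k\le2\omega_i\eta_{k+1}$. By induction, $\alpha_i^k\le2\omega_i\eta_k\le\kappa\eta_k/2$.

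Step 3 replaces $\dot y$ by its mean on each interval $(t_j,t_{j+1})$. If that interval contains no switching time of $u^\star$, this does not increase the $L^1$ error there. By Proposition 3.1, the switching times cut the remaining intervals into at most $2S$ parts. On each part $x_i^{k+1}-x_i^\star$ is affine, so it contributes at most $2\alpha_i^{k+1}$ to $\beta_i^{k+1}$. Together with (14), this gives

$$\beta_i^{k+1}\le\tfrac12(\beta_{i-1}^k+\beta_{i+1}^k)+2S\kappa\eta_k.$$

The same induction yields $\beta_i^k\le4S\kappa\omega_i\eta_k\le S\kappa^2\eta_k$, which is (13). By (14), the function $y$ in Step 1 also satisfies $\|\dot y-u_i^\star\|_1\le S\kappa^2\eta_k$.

By the choice in Step 2, $y$ deviates by more than $\eta_k$ from its chord over each interval $[t_{2j},t_{2j+2}]$. If $x_i^\star$ is affine on this interval, then $y-x_i^\star$ has the same deviation, and so $\int|\dot y-u_i^\star|\,dt>\eta_k$ there. There are at most $S\kappa^2$ intervals of this kind and at most $S$ others. Hence $x_i^{k+1}$ has at most $2S(\kappa^2+1)+1=O(N^6)$ pieces.

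By Lemma 4.3 every iteration takes $\mathrm{poly}(N)$ operations, and by (13), $O(N^2\log(N/\varepsilon))$ iterations suffice. $\square$

## 5. Numerical Results

The example of [1, Section 4.3] is the uniform quadratic chain with $N=6$, $d=t_f=20$, $C=7$ and $x(0)=(1,2,7,9,12,19)^\top$. The interpolation rule reduces it to finding finitely many switching times. Table 1 gives the solution, with the times evaluated numerically.

| End of arc | $u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ | $u_6$ |
|---|---|---|---|---|---|---|
| $t_1=1$ | 1/2 | 1 | 0 | 1 | 1 | −1 |
| $t_2\approx1.584$ | 1/2 | 1 | 0 | 1/2 | 1 | −1 |
| $t_3\approx1.708$ | 1/2 | 1 | 0 | 0 | 0 | −1 |
| $t_4\approx2.110$ | 1/2 | 1 | 2/3 | 1/3 | 0 | −1 |
| $t_5\approx2.225$ | 1/2 | 1 | 2/3 | 1/3 | 0 | 0 |
| $t_6\approx2.623$ | 1/2 | 1 | 1/2 | 0 | 0 | 0 |
| $t_7\approx2.826$ | 0 | 1 | 0 | 0 | 0 | 0 |
| $t_f=20$ | 0 | 0 | 0 | 0 | 0 | 0 |

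*Table 1: Optimal control for the six-agent problem.*

The choices $t_1=1$ and $t_3=(5-t_2)/2$ give $D_4(t_1)=D_3(t_3)=0$. The other five times solve the polynomial equations

$$q_5(t_2)=-q_6(t_4)=q_4(t_5)=q_3(t_6)=q_2(t_7)=7,$$

and $q_1(t_6)=q_3(t_6)$ holds automatically.

Along the resulting trajectory, $D_1,D_2,D_4,D_5\ge0\ge D_6$. The functions $D_1$, $D_3$ and $D_4$ vanish on $[0,t_6]$, $[t_3,t_6]$ and $[t_1,t_5]$, respectively. Finally, $D_3$ is negative before $t_3$ and positive after $t_6$, with $q_3(0)\approx2.33$. These facts verify (5).

The optimal cost is approximately $1251.6$. The value $1253.4$, obtained in [1] after 200 iterations on an Euler grid, is within $0.15\%$ of it. Three of the six agents move along singular arcs, at speeds that the Hamiltonian minimizer used in [1] never takes.

## 6. Conclusions

For relay chains on a line with a common speed limit, the optimal control never chatters, and its worst-case number of switchings is $\frac32N^2+O(N)$. For equal quadratic links, this bound gives an algorithm whose operation count is polynomial in $N$ and linear in $\log(1/\varepsilon)$. No polynomial switching bound holds for general weighted networks.

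For uniform chains the worst case lies between $N^2-O(N)$ and $\frac32N^2+O(N)$, and we have not determined its leading constant. Chains with unequal speed limits, and relays moving in the plane, also remain to be analyzed.
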